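\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rc}{r_{\mathrm c}}

\title{Critical orders of augmented Lagrangian methods\\ for porous media flow with wells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the order $r$ of the high-order augmented Lagrangian method for Darcy--Forchheimer flow can be raised before its convergence depends on the mesh.
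We assume zero body force and exact subproblem solves, and we measure the constraint residual in $L^1$.
For a two-point flux scheme on the unit square, $r\ge2$, and the zero initial guess, the number of outer iterations needed to halve the residual is of exact order $1+(\epsilon\Lambda)^{1/(r-1)}$ in the worst case over sources of unit $L^1$-norm.
Here $\epsilon$ is the penalty parameter, and $\Lambda$ equals $1$, $\log(1/h)$, and $h^{3-r}$ for $r<3$, $r=3$, and $r>3$, respectively.
A single well is a worst case.
For the same scheme, no fixed pointwise penalty gives a one-step estimate of order greater than two that is uniform in the mesh, the source, and the initial guess.
Order two is attained by splicing two powers, but by no single power $r\ge2$.
The iteration counts extend to three dimensions, with other critical orders, and to the undiscretized problem.
For planar Raviart--Thomas elements, we prove the loss of mesh independence at $r=3$, the lower bound for $r>3$ on every mesh, and its sharpness for $r\ge6$ up to a doubly logarithmic term.
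\end{abstract}

\noindent\textbf{Key words.} high-order augmented Lagrangian method, lower bound, mesh independence, Darcy--Forchheimer model, critical exponent

\smallskip
\noindent\textbf{AMS subject classifications.} 90C25, 65N22, 76S05

\section{Introduction}\label{Sec:Introduction}
This paper establishes lower bounds, together with matching upper bounds, for high-order augmented Lagrangian methods applied to a divergence constraint.
Let $\Omega=(0,1)^d$ and $\beta>0$.
Our model problem is
\begin{equation}\label{model}
\min_v\left\{F(v):=\int_\Omega\left(\frac12|v|^2+\frac\beta s|v|^s\right)dx\right\}
\quad\text{subject to}\quad \dv v=g.
\end{equation}
It describes Darcy flow when $s=2$ and Darcy--Forchheimer flow when $s=3$.
The minimizer $u$ is the velocity, and the multiplier is the pressure, which vanishes on $\partial\Omega$.

Given an order $r\ge2$ and a penalty parameter $\epsilon>0$, the high-order augmented Lagrangian method for~\eqref{model} reads
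\begin{equation}\label{ALM}
\begin{aligned}
u^{(n)}&=\argmin_v\left\{F(v)-(p^{(n-1)},\dv v)+\frac{1}{r^*\epsilon^{r^*-1}}\int_\Omega|g-\dv v|^{r^*}dx\right\},\\
p^{(n)}&=p^{(n-1)}+\sgn(y^{(n)})\,|y^{(n)}/\epsilon|^{r^*-1},\qquad y^{(n)}=g-\dv u^{(n)},
\end{aligned}
\end{equation}
where $r^*=r/(r-1)$.
The case $r=2$ is the classical method~\cite{FG}.
Superlinear convergence with nonquadratic penalties goes back to Kort and Bertsekas~\cite{KB}, and a global analysis of power penalties is given in~\cite{OBLP}.

The classical method was applied to Darcy--Forchheimer flow in~\cite{PH}.
Lee and Park~\cite{LP} introduced~\eqref{ALM} for a Raviart--Thomas discretization of this model and combined it with multilevel inner solvers.
On a fixed mesh, their estimates give convergence of order $r-1$ for every $r>2$.
Their experiments, with smooth data and $r\le3$, show robust behavior of the inner solvers under mesh refinement.
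However, the constants in the outer estimates involve the uniform convexity of a discrete dual energy, whose dependence on the mesh is not examined.
This leaves open whether arbitrarily high orders are available uniformly in the mesh.

We show that they are not when the source may be concentrated, as it is at a well.
Flow near wells is one of the main applications of the Forchheimer model~\cite{PH}.
Throughout, we assume that $d\in\{2,3\}$, $2\le s\le3$, and $(d,s)\ne(2,2)$, and we set
\begin{equation}\label{nu}
\nu=\frac{d}{s(d-1)-d},\qquad \rc=1+\nu .
\end{equation}
Then $\nu\ge1$, with equality only for $(d,s)=(3,3)$.
For a length $0<\rho\le1/16$, we define
\begin{equation}\label{Nstar}
N_*=(\epsilon\Lambda)^{\frac1{r-1}},\qquad
\Lambda=\begin{cases}
1,& r<\rc,\\
\log(1/\rho),& r=\rc,\\
\rho^{-d(r-\rc)/\nu},& r>\rc.
\end{cases}
\end{equation}
Table~\ref{Tab:critical} lists the principal cases.

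\begin{table}[ht]
\centering
\caption{Critical orders for~\eqref{model}.}\label{Tab:critical}
\smallskip
\begin{tabular}{lcccc}
\hline
Model & $(d,s)$ & $\nu$ & $\rc$ & $\Lambda$ for $r>\rc$\\
\hline
Darcy--Forchheimer & $(2,3)$ & $2$ & $3$ & $\rho^{3-r}$\\
Darcy--Forchheimer & $(3,3)$ & $1$ & $2$ & $\rho^{6-3r}$\\
Darcy & $(3,2)$ & $3$ & $4$ & $\rho^{4-r}$\\
\hline
\end{tabular}
\end{table}

Our sharpest results hold for the undiscretized problem and for a two-point flux scheme of mesh width $h$.
They concern the residual $R_n=\|y^{(n)}\|_{L^1}$, which is the total violation of mass conservation.
First, for a unit well of width $\rho$ and the zero initial guess, the number of iterations needed to halve the residual is of exact order $1+N_*$.
No source with the same $L^1$- and $L^\infty$-bounds is worse (Corollary~\ref{Cor:count}).
For example, for planar Darcy--Forchheimer flow with a one-cell well and fixed $\epsilon$, the classical method needs a bounded number of iterations, whereas the count for $r=4$ grows like $h^{-1/3}$.

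Second, we allow an arbitrary pointwise penalty in place of the power in~\eqref{ALM}.
If $\nu>1$, then no fixed penalty admits an estimate $R_1\le CR_0^q$ with $q>\nu$ that is uniform over meshes, sources bounded in $L^1$, and initial guesses.
The order $\nu$ is attained by a penalty that switches from a high order to the classical one at large residuals, but by no power $r\ge2$ (Corollary~\ref{Cor:rates} and Theorem~\ref{Thm:barrier}).

Third, we treat the Raviart--Thomas discretization of~\cite{LP}.
The iteration counts carry over on all sufficiently fine meshes, so mesh independence fails for every $r\ge\rc$.
For a one-cell well and $r>\rc$, the lower bound holds on every mesh.
It is sharp up to a doubly logarithmic term when $r\ge s\nu$ (Theorems~\ref{Thm:limit} and~\ref{Thm:RT}).

The exponent $\rc$ is known in the theory of nonlinear partial differential equations.
The first step of~\eqref{ALM} solves an elliptic equation with absorption.
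Solvability of such equations with a Dirac source was characterized for the Laplacian by B\'enilan and Brezis~\cite{BB}, and removable singularities for the power-law operator were studied by V\'azquez and V\'eron~\cite{VV}.
For $s=2$, the residuals in~\eqref{ALM} are backward Euler iterates for the fast diffusion equation with exponent $1/(r-1)$.
For that equation, Brezis and Friedman~\cite{BF} showed that a Dirac mass does not diffuse when $r\ge\rc$, and decay and extinction estimates can be found in~\cite{GPV,Vazquez}.
These results suggested our example.
We also use the truncation estimates of~\cite{B6} and the truncation approach to Sobolev inequalities~\cite{BCLS}.
Penalties that combine a power with a quadratic term appear in~\cite[Chapter~5]{Bertsekas}.
Our contributions are the barrier for general penalties and the two-sided iteration counts, which are uniform in $\epsilon$ and $h$ and cover the nonlinear case $s>2$.
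We know of no earlier bounds of either kind for augmented Lagrangian methods.

Section~\ref{Sec:Preliminaries} describes the setting and collects auxiliary estimates.
Upper bounds are derived in Section~\ref{Sec:Upper} and lower bounds in Section~\ref{Sec:Lower}.
Section~\ref{Sec:RT} deals with Raviart--Thomas elements, and Section~\ref{Sec:Conclusion} states what remains open.

\section{Preliminaries}\label{Sec:Preliminaries}
The letters $c$ and $C$, with or without subscripts, denote positive constants.
Unless stated otherwise, they depend only on $d$, $s$, $\beta$, and, where it occurs, $r$.
We write $q^*$ for the H\"older conjugate of $q$ and $\|\cdot\|_q$ for the $L^q$-norm, so that $1/\nu=s/d^*-1$.
We also set
\[
T_t(z)=\max\{-t,\min\{z,t\}\},\qquad \mu_w(t)=|\{|w|\ge t\}|.
\]
A \emph{truncation} is a nondecreasing, $1$-Lipschitz, piecewise linear function $\phi\colon\mathbb R\to\mathbb R$ with $\phi(0)=0$.

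Let $b(v)=v+\beta|v|^{s-2}v$ and $a=b^{-1}$, for scalar or vector arguments.
We have $b(v)-b(v')=H(v-v')$, where the averaged Jacobian $H$ is symmetric and positive definite with norm at most $C(1+|v|+|v'|)^{s-2}$.
Hence
\begin{equation}\label{cocoercive}
(b(v)-b(v'))\cdot(v-v')\ge c\,(1+|v|+|v'|)^{2-s}|b(v)-b(v')|^2 .
\end{equation}

We treat two settings at once.
Each has a pressure space $P$, a measure space $E$ on which velocities are defined, and a gradient $D$.
\begin{itemize}
\item \emph{Continuous problem.} Here $P=W_0^{1,s^*}(\Omega)\cap L^\infty(\Omega)$, $E=\Omega$, and $D=\nabla$.
\item \emph{Two-point flux scheme.} Pressures and sources are piecewise constant on the uniform mesh of width $h=2^{-J}\le1/16$, and $E$ is the set of faces, each with a fixed orientation.
An interior face has measure $h^d$, and there $Dp$ is the jump of $p$ divided by $h$.
A boundary face has measure $h^d/2$, and there $Dp$ is the jump of the zero extension of $p$ divided by $h/2$.
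A velocity has one normal component per face, and the integral defining $F$ is taken over $E$.
Thus the law $b$ acts on each normal component separately.
\end{itemize}
In both settings, $\dv$ is defined by $(\dv v,q)=-(v,Dq)$ for $q\in P$.
For every $w\in P$ and every truncation $\phi$, we have $\phi(w)\in P$ and
\begin{gather}
D\phi(w)=\vartheta\,Dw\quad\text{for some function }\vartheta\colon E\to[0,1],\label{chain}\\
|\{Dw\ne0\}|\le2d\,|\{w\ne0\}|,\qquad \|w\|_{d^*}\le C\|Dw\|_1.\label{local}
\end{gather}
The last bound is the Sobolev inequality for functions of bounded variation.

A \emph{penalty law} is an odd increasing homeomorphism $\gamma$ of $\mathbb R$.
The associated penalty is $\Psi(y)=\int_0^y\gamma^{-1}(z)\,dz$, and the resulting method is Algorithm~\ref{Alg:ALM}.
It reduces to~\eqref{ALM} for the power law
\begin{equation}\label{power}
\gamma(t)=\epsilon|t|^{r-2}t,\qquad r\ge2 .
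\end{equation}

\begin{algorithm}[ht]
\caption{Augmented Lagrangian method with penalty law $\gamma$ for~\eqref{model}}\label{Alg:ALM}
\begin{algorithmic}
\STATE Choose an initial pressure $p^{(0)}$.
\FOR{$n=1,2,\dots$}
\STATE $\displaystyle u^{(n)}=\argmin_v\Big\{F(v)-(p^{(n-1)},\dv v)+\int_\Omega\Psi(g-\dv v)\,dx\Big\}$
\STATE $\displaystyle p^{(n)}=p^{(n-1)}+\gamma^{-1}(g-\dv u^{(n)})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\A p=-\dv a(Dp)$ and $w^{(n)}=p^{(n)}-p^{(n-1)}$.
The optimality conditions for Algorithm~\ref{Alg:ALM} are
\begin{equation}\label{optimality}
u^{(n)}=-a(Dp^{(n)}),\qquad y^{(n)}:=g-\A p^{(n)}=\gamma(w^{(n)}),\qquad n\ge1.
\end{equation}
In the continuous setting, we take~\eqref{optimality} as the definition of the iteration.
We put $u^{(0)}=-a(Dp^{(0)})$, $y^{(0)}=g-\A p^{(0)}$, and $R_n=\|y^{(n)}\|_1$.
We always assume that $p^{(0)}\in P$ and that $g$ and $y^{(0)}$ are bounded.

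\begin{lemma}\label{Lem:monotone}
The iteration~\eqref{optimality} is well defined in $P$.
If $\phi$ is a truncation and $\Phi(y)=\int_0^y\phi(\gamma^{-1}(z))\,dz$, then
\begin{equation}\label{entropy}
\int_\Omega\Phi(y^{(n-1)})\,dx-\int_\Omega\Phi(y^{(n)})\,dx\ge(y^{(n-1)}-y^{(n)},\phi(w^{(n)}))\ge0,\qquad n\ge1.
\end{equation}
Moreover, $\|y^{(n)}\|_\infty$ and $R_n$ are nonincreasing, and $y^{(0)}\ge0$ implies $y^{(n)}\ge0$ for all $n$.
\end{lemma}
\begin{proof}
By~\eqref{chain} and the monotonicity of $a$, we have
\begin{equation}\label{Kato}
(\A p-\A p',\phi(p-p'))\ge0
\end{equation}
for $p,p'\in P$, and likewise for $p,p'\in W_0^{1,s^*}(\Omega)$ in the continuous setting.

Let $K=\|y^{(n-1)}\|_\infty$ and $\tilde\gamma=T_{K+1}\circ\gamma$.
The equation $\A p+\tilde\gamma(p-p^{(n-1)})=g$ is the Euler--Lagrange equation of a convex coercive functional on $W_0^{1,s^*}(\Omega)$, or on $P$ in the discrete setting.
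Hence it has a solution $p$.
With $w=p-p^{(n-1)}$ and $t=\gamma^{-1}(K)$, inequality~\eqref{Kato} gives
\[
(y^{(n-1)}-\tilde\gamma(w),w-T_tw)\ge0 .
\]
The integrand is negative where $|w|>t$ and zero elsewhere, so $|w|\le t$.
Thus $p\in P$ solves~\eqref{optimality}, and $\|y^{(n)}\|_\infty\le K$.
The solution is unique because $\gamma$ is strictly increasing.

The function $\Phi$ is convex with $\Phi'(y^{(n)})=\phi(w^{(n)})$, and $y^{(n-1)}-y^{(n)}=\A p^{(n)}-\A p^{(n-1)}$.
Together with~\eqref{Kato}, this proves~\eqref{entropy}.
Finally, take $\phi=T_t$ or $\phi=\min\{T_t,0\}$ in~\eqref{entropy}, divide by $t$, and let $t\to0$.
We find that the $L^1$-norms of $y^{(n)}$ and of its negative part are nonincreasing.
\end{proof}

The next two lemmas adapt arguments of~\cite{BCLS} and~\cite{B6}, respectively.
We prove them because they are needed in both settings.

\begin{lemma}\label{Lem:Sobolev}
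Let $q>1$ and $0<\chi\le q/d^*$.
Suppose that a weight $\omega>0$ on $E$ satisfies
\[
\left(\int_{E'}\omega^{-\frac1{q-1}}\right)^{q-1}\le B\,|E'|^{\frac q{d^*}-\chi}
\quad\text{for all measurable }E'\subset E.
\]
Then, with $C$ depending only on $d$, $q$, $\chi$, and $B$, we have
\[
t^q\mu_w(t)^\chi\le C\int_E\omega|Dw|^q,\qquad w\in P,\ t>0.
\]
\end{lemma}
\begin{proof}
Let $I=\int_E\omega|Dw|^q$.
Applying~\eqref{chain},~\eqref{local}, and H\"older's inequality to $T_tw-T_{t/2}w$ yields
\[
t^q\mu_w(t)^{q/d^*}\le CI\,\mu_w(t/2)^{q/d^*-\chi}.
\]
In terms of $f(t)=t^q\mu_w(t)^\chi$ and $k=q/(d^*\chi)\ge1$, this reads $f(t)^k\le CI f(t/2)^{k-1}$.
Since $w$ is bounded, $\sup f$ is finite, and we obtain $\sup f\le CI$.
\end{proof}

\begin{lemma}\label{Lem:apriori}
Suppose that $p\in P$ and $\|\A p\|_1\le3$.
Let $v=a(Dp)$ and $E_t=\{Dp\ne DT_tp\}$.
Then, for $t>0$, $\sigma\in\{1,s-2\}$, and measurable $E'\subset E$, we have
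\[
|E_t|\le2d\,\mu_p(t),\qquad
\int_{E\setminus E_t}|v|^s\le Ct,\qquad
\int_{E'}(1+|v|)^\sigma\le C|E'|^{1-\sigma/d^*}.
\]
\end{lemma}
\begin{proof}
The first bound is~\eqref{local} for $p-T_tp$.
Next, we have
\begin{equation}\label{truncated}
\int_E v\cdot DT_tp=(\A p,T_tp)\le3t.
\end{equation}
The integrand is nonnegative by~\eqref{chain} and is at least $\beta|v|^s$ outside $E_t$.
This gives the second bound.

Since $|Dp|^{s^*}\le C(1+v\cdot Dp)$ and $\vartheta^{s^*}\le\vartheta$, inequality~\eqref{truncated} also gives $\|DT_tp\|_{s^*}^{s^*}\le Ct$ for $t\ge1$.
Apply Lemma~\ref{Lem:Sobolev} to $T_tp$ with $q=s^*$, $\omega=1$, and $\chi=1/(\nu(s-1))$.
The result is $\mu_p(t)\le Ct^{-\nu}$ for $t\ge1$, and this bound is trivial for $t<1$.
Therefore, choosing $t=\lambda^{d^*/\nu}$, we get
\[
|\{|v|>\lambda\}|\le Ct^{-\nu}+Ct\lambda^{-s}\le C\lambda^{-d^*},\qquad\lambda>0.
\]
As $0\le\sigma\le1<d^*$ and $|E|\le d$, integration of the distribution function yields the third bound.
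\end{proof}

We will convert decay estimates into iteration counts by means of the following fact.

\begin{lemma}\label{Lem:restart}
Let $q>1$, $A>0$, and $B\ge1$.
Suppose that a nonincreasing sequence $\{Z_n\}\subset[0,1]$ satisfies $Z_{l+n}\le B(AZ_l/n)^q$ for all $l\ge0$ and $n\ge1$.
Then, for $0<\delta\le1/2$, we have $Z_n\le\delta$ whenever $n\ge C(1+A+\log\log(e/\delta))$, where $C$ depends only on $q$ and $B$.
\end{lemma}
\begin{proof}
Put $\bar q=(1+q)/2$, $\theta_0=1$, and $\theta_{i+1}=\theta_i^{\bar q}/2$.
If $Z_l\le\theta_i$, then $Z_{l+n_i}\le\theta_{i+1}$ for
\[
n_i=\left\lceil(2B)^{1/q}A\,\theta_i^{1-\bar q/q}\right\rceil .
\]
Since $\theta_i\le2^{-i}$, we have $n_0+\dots+n_{k-1}\le k+CA$.
It remains to note that $\theta_k\le2^{-\bar q^{\,k-1}}$ for $k\ge1$.
\end{proof}

\section{Convergence estimates}\label{Sec:Upper}
In this section, we bound the residual for an arbitrary penalty law.
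We normalize the data by
\begin{equation}\label{data}
\|g\|_1\le2,\qquad R_0\le1.
\end{equation}
No sign condition is imposed on $g$.
The first step is a quantitative form of the last inequality in~\eqref{entropy}.

\begin{lemma}\label{Lem:dissipation}
Suppose that~\eqref{data} holds.
Then, for every truncation $\phi$, we have
\[
(y^{(n-1)}-y^{(n)},\phi(w^{(n)}))\ge c\,t^2\mu_{\phi(w^{(n)})}(t)^{1/\nu},\qquad t>0,\ n\ge1.
\]
\end{lemma}
\begin{proof}
Let $\omega=(1+|u^{(n)}|+|u^{(n-1)}|)^{2-s}$.
By~\eqref{cocoercive},~\eqref{chain}, and $\vartheta\ge\vartheta^2$, the left-hand side is at least $c\int_E\omega|D\phi(w^{(n)})|^2$.
Lemma~\ref{Lem:monotone} gives $\|\A p^{(l)}\|_1\le3$ for all $l\ge0$.
Hence Lemma~\ref{Lem:apriori} implies
\[
\int_{E'}\omega^{-1}\le C|E'|^{1-(s-2)/d^*}=C|E'|^{2/d^*-1/\nu}.
\]
The claim follows from Lemma~\ref{Lem:Sobolev} with $q=2$ and $\chi=1/\nu$.
\end{proof}

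Lemma~\ref{Lem:dissipation} forces the part of the residual that lies at a given height to move to lower heights.
The proof of the next theorem follows this transport through all dyadic heights at once.

\begin{theorem}\label{Thm:upper}
In Algorithm~\ref{Alg:ALM}, suppose that~\eqref{data} holds and that $\|y^{(0)}\|_\infty\le K$.
Then, with $C$ independent of $\gamma$ and $K$, we have
\begin{equation}\label{upper}
R_N\le C\sum_{j=0}^\infty2^{-j\nu}\min\left\{\gamma\left(\frac{2^jR_0}{N}\right),K\right\},\qquad N\ge1.
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $R_0>0$.
Let $\sigma=R_0/N$.
For $j\in\mathbb Z$, we define
\begin{gather*}
t_j=2^j\sigma,\qquad k_j=\min\{\gamma(t_{j+2}),K\},\qquad \phi_j=T_{t_{j+1}}-T_{t_j},\\
\Phi_j(y)=\frac1{t_j}\int_0^y\phi_j(\gamma^{-1}(z))\,dz,\qquad W_j^n=\int_\Omega\Phi_j(y^{(n)})\,dx.
\end{gather*}
The function $\Phi_j$ is even and convex.
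Its derivative equals $0$ on $[0,\gamma(t_j)]$ and $1$ on $[\gamma(t_{j+1}),\infty)$.
Consequently, $0\le W_{j+1}^n\le W_j^n\le R_n$.
By Lemma~\ref{Lem:monotone}, $W_j^n$ is nonincreasing in $n$ and vanishes when $\gamma(t_j)\ge K$.

The difference $\Phi_j(y)-\Phi_{j+1}(y)$ vanishes for $|y|\le\gamma(t_j)$ and is at most $k_j$ for $|y|\le K$.
Thus $W_j^n-W_{j+1}^n\le k_j\,\mu_{w^{(n)}}(t_j)$ for $n\ge1$.
On the other hand, $|\phi_{j-1}(w^{(n)})|=t_{j-1}$ wherever $|w^{(n)}|\ge t_j$.
It follows from~\eqref{entropy} and Lemma~\ref{Lem:dissipation} that
\begin{equation}\label{cascade}
W_{j-1}^{n-1}-W_{j-1}^n\ge c_0t_j\,\mu_{w^{(n)}}(t_j)^{1/\nu}\ge c_0t_j\left(\frac{W_j^n-W_{j+1}^n}{k_j}\right)^{1/\nu},\qquad n\ge1.
\end{equation}

We now construct a barrier for~\eqref{cascade}.
Set
\[
L=1+2^{\nu+1},\qquad \alpha_j=2k_j\left(\frac{L\sigma}{c_0t_j}\right)^\nu,\qquad S_j=\sum_{i\ge j}\alpha_i<\infty,
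\]
and note that $\alpha_{j-1}\le2^\nu\alpha_j$.
We claim that
\begin{equation}\label{barrier}
W_j^n\le S_j+\sigma(N-n),\qquad j\in\mathbb Z,\ 0\le n\le N.
\end{equation}
This holds for $n=0$, and also for all sufficiently large $j$.
If~\eqref{barrier} fails, choose the smallest $n$ for which it fails and then the largest such $j$.
Let $m=\min\{n,\lceil\alpha_j/(2\sigma)\rceil\}\ge1$.
For $n-m<l\le n$, the bound~\eqref{barrier} is valid for $W_{j+1}^l$, so that
\[
W_j^l-W_{j+1}^l\ge W_j^n-W_{j+1}^l>\alpha_j-\sigma(n-l)\ge\frac{\alpha_j}2 .
\]
By~\eqref{cascade}, each of these $m$ steps decreases $W_{j-1}$ by at least $L\sigma$.
Hence
\begin{equation}\label{lookback}
W_j^n\le W_{j-1}^n\le W_{j-1}^{n-m}-L\sigma m.
\end{equation}
If $m=n$, then the right-hand side is at most $R_0-\sigma n=\sigma(N-n)$.
If $m<n$, then $\alpha_j\le2\sigma m$, and~\eqref{barrier} for $W_{j-1}^{n-m}$ bounds the right-hand side by
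\[
S_j+2^\nu\alpha_j+\sigma(N-n)+\sigma m-L\sigma m\le S_j+\sigma(N-n).
\]
In both cases,~\eqref{lookback} contradicts the choice of $n$ and $j$.
This proves~\eqref{barrier}.

Finally, $|y|\le\Phi_0(y)+k_0$ for $|y|\le K$.
Taking $j=0$ and $n=N$ in~\eqref{barrier}, we obtain $R_N\le S_0+k_0\le C\sum_{j\ge0}2^{-j\nu}k_j$, which gives~\eqref{upper} after a shift of the index.
\end{proof}

We specialize Theorem~\ref{Thm:upper} to the power law and to the spliced law
\begin{equation}\label{spliced}
\gamma(t)=\epsilon\,\sgn(t)\min\{|t|^{r-1},|t|\}.
\end{equation}
The penalty for~\eqref{spliced} is that of~\eqref{ALM} for residuals of size at most $\epsilon$, and it is quadratic for larger residuals.

\begin{corollary}\label{Cor:rates}
Under the assumptions of Theorem~\ref{Thm:upper}, let $l\ge0$ with $R_l>0$, let $n\ge1$, and put $x=\epsilon(R_l/n)^{r-1}$.
\begin{enumerate}[(a)]
\item For the power law~\eqref{power} with $r<\rc$, we have $R_{l+n}\le Cx$.
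\item For the power law with $r=\rc$, we have $R_{l+n}\le Cx\log(e+K/x)$.
\item For the power law with $r>\rc$, we have $R_{l+n}\le CK(x/K)^{\nu/(r-1)}$.
\item For the spliced law~\eqref{spliced} with $r>\rc$ and $\nu>1$, we have $R_{l+n}\le C\epsilon(R_l/n)^\nu$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{Lem:monotone}, Theorem~\ref{Thm:upper} applies to the iteration started at $p^{(l)}$.
For the power law, the $j$th term in~\eqref{upper} is $\min\{2^{j(r-\rc)}x,2^{-j\nu}K\}$.
Splitting the sum where the two expressions cross gives (a)--(c).
For the spliced law, put $\sigma=R_l/n$ and $t_j=2^j\sigma$.
The sum is then at most
\[
\epsilon\sigma^\nu\sum_{j\in\mathbb Z}\min\{t_j^{r-\rc},t_j^{1-\nu}\}\le C\epsilon\sigma^\nu,
\]
which is (d).
\end{proof}

Parts (a) and (d) involve neither $K$ nor $h$.
With $n=1$, they give mesh-independent one-step estimates of orders $r-1$ and $\nu$, respectively.

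\section{Lower bounds}\label{Sec:Lower}
In this section, we show that a single well makes the preceding estimates sharp in the senses described in Section~\ref{Sec:Introduction}.
Let $x_0$ be the center of $\Omega$ and let $0<\rho\le1/16$.
In the two-point flux scheme, $\rho$ is assumed to be a multiple of $h$.
The \emph{unit well} of width $\rho$ is the source
\[
G_\rho=\rho^{-d}\,\mathbf 1_{x_0+(0,\rho)^d}.
\]
For $\rho\le\ell\le1/8$, we use the cutoff function
\[
\eta_\ell(x)=\min\{1,\max\{0,2-|x-x_0|_\infty/\ell\}\},
\]
evaluated at cell centers in the discrete setting.
It belongs to $P$, equals $1$ on the well, and is nondecreasing in $\ell$.
Moreover, $|D\eta_\ell|\le C/\ell$ and $|\{D\eta_\ell\ne0\}|\le C\ell^d$.

The quantity $(\A p,\eta_\ell)$ is the averaged flux that the pressure $p$ drives across distance $\ell$ from the well.
The following lemma says that a substantial flux requires a large pressure.

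\begin{lemma}\label{Lem:profile}
Suppose that $p\in P$, $\|\A p\|_1\le3$, and $(\A p,\eta_\ell)\ge Q>0$ for all $\ell\in[\rho,1/8]$.
Then
\begin{equation}\label{profile}
\mu_p(c_1Q^s\ell^{-d/\nu})\ge c\,Q^d\ell^d,\qquad\rho\le\ell\le1/8,
\end{equation}
and, for every $r\ge2$,
\begin{equation}\label{profile_norm}
\|p\|_{r-1}^{r-1}\ge c\,Q^{s(r-1)+d}\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
Split the set $\{D\eta_\ell\ne0\}$ into its parts outside and inside $E_t$.
H\"older's inequality and Lemma~\ref{Lem:apriori} give
\[
Q\le\frac C\ell\int_{\{D\eta_\ell\ne0\}}|a(Dp)|
\le\frac C\ell\left(t^{1/s}\ell^{d/s^*}+\mu_p(t)^{1/d}\right)
=C(t\ell^{d/\nu})^{1/s}+\frac C\ell\,\mu_p(t)^{1/d}.
\]
For $t=c_1Q^s\ell^{-d/\nu}$ with $c_1$ small, the first term on the right is at most $Q/2$.
This proves~\eqref{profile}.
Using the same relation between $t$ and $\ell$ as a change of variables, we obtain
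\[
\|p\|_{r-1}^{r-1}=(r-1)\int_0^\infty t^{r-1}\mu_p(t)\,\frac{dt}t
\ge c\,Q^{s(r-1)+d}\int_\rho^{1/8}\ell^{-d(r-\rc)/\nu}\,\frac{d\ell}\ell .
\]
The last integral is at least $c\Lambda$ because $\rho\le1/16$.
\end{proof}

\subsection{Number of outer iterations}
We begin with the power law and the zero initial guess.

\begin{theorem}\label{Thm:lower}
In Algorithm~\ref{Alg:ALM} with the power law~\eqref{power}, let $g=G_\rho$ and $p^{(0)}=0$, so that $R_0=1$.
Then
\[
R_n\ge(y^{(n)},\eta_{1/8})\ge1-C\left(\frac n{N_*}\right)^{\frac{r-1}{s(r-1)+d}},\qquad n\ge0,
\]
where $N_*$ was given in~\eqref{Nstar}.
\end{theorem}
\begin{proof}
The first inequality is clear.
Let $Q=1-(y^{(n)},\eta_{1/8})$, and assume that $Q>0$.
Since $y^{(n)}\ge0$ by Lemma~\ref{Lem:monotone}, we have
\[
(\A p^{(n)},\eta_\ell)=1-(y^{(n)},\eta_\ell)\ge Q,\qquad\rho\le\ell\le1/8.
\]
In addition, $\|\A p^{(n)}\|_1\le2$, and $\epsilon\|w^{(l)}\|_{r-1}^{r-1}=R_l\le1$ for $l\ge1$.
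Hence~\eqref{profile_norm} and the triangle inequality in $L^{r-1}$ yield
\[
c\,Q^{s(r-1)+d}\Lambda\le\|w^{(1)}+\dots+w^{(n)}\|_{r-1}^{r-1}\le\frac{n^{r-1}}\epsilon .
\]
Solving for $Q$ gives the second inequality.
\end{proof}

\begin{remark}
The error in Theorem~\ref{Thm:lower} is not confined to the well.
Indeed, $(y^{(n)},\eta_{1/8})=(u^{(n)}-u,D\eta_{1/8})$.
For $n\le cN_*$, the velocity error is therefore bounded below in $L^1$ on a region at a fixed distance from the well.
If $r\ge\rc$ and $n$ and $\epsilon$ are fixed, the computed flux across this region tends to $0$ as $\rho\to0$, while the exact flux equals $1$.
\end{remark}

Let $N(\delta)$ be the first $n$ with $R_n\le\delta$.
Combining the upper and lower bounds gives the exact order of $N(1/2)$.

\begin{corollary}\label{Cor:count}
In Algorithm~\ref{Alg:ALM} with the power law~\eqref{power}, suppose that $p^{(0)}=0$, $\|g\|_1\le1$, and $\|g\|_\infty\le\rho^{-d}$.
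Let $0<\delta\le1/2$.
\begin{enumerate}[(a)]
\item We have $N(\delta)\le C(1+N_*)\log(1/\delta)$.
\item If $r>2$ and $\nu>1$, then $N(\delta)\le C(1+N_*+\log\log(e/\delta))$.
\item If $g=G_\rho$, then $N(\delta)\ge c(1+N_*)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Corollary~\ref{Cor:rates} with $K=\rho^{-d}$, and put $z=x\Lambda=(N_*R_l/n)^{r-1}$.
For $z\le1$, its first three parts bound $R_{l+n}$ by $Cz$, $Cz(1+\log(1/z))$, and $Cz^{\nu/(r-1)}$, respectively.
For $z>1$, we use $R_{l+n}\le1$.
In all cases,
\[
R_{l+n}\le C\left(\frac{N_*R_l}n\right)^q,\qquad l\ge0,\ n\ge1,
\]
for any fixed $0<q<\min\{r-1,\nu\}$.
Thus every block of $C(1+N_*)$ steps reduces a residual of size at most $1$ below $1/2$.
If $r>2$ and $\nu>1$, we may take $q>1$, and Lemma~\ref{Lem:restart} gives (b), which implies (a).

It remains to prove (a) when $r=2$ or $\nu=1$.
If $r\ne\rc$, then Corollary~\ref{Cor:rates}(a) or (c) reads $R_{l+n}\le CN_*R_l/n$, so the residual is halved every $C(1+N_*)$ steps.
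If $r=\rc$, then $r=2$, $\nu=1$, and $\gamma(t)=\epsilon t$.
In this case, we use~\eqref{cascade}, whose derivation is valid for any $\sigma>0$.
Since $k_j\le4\epsilon t_j$, it gives
\[
W_{j-1}^{n-1}-W_{j-1}^n\ge\frac{c_0}{4\epsilon}(W_j^n-W_{j+1}^n).
\]
Take $\sigma=1/\epsilon$, so that $\gamma(t_j)=2^j$, and put $\lambda=1/\Lambda<1$ and $V_n=\lambda\sum_{j\in\mathbb Z}2^{\lambda j}W_j^n$.
Multiplying by $\lambda2^{\lambda j}$ and summing over $j$, we get
\[
V_{n-1}-V_n\ge\frac{c\lambda}\epsilon V_n=\frac c{N_*}V_n .
\]
For $y\ge0$, we have $\max\{y-2^{j+1},0\}\le\Phi_j(y)\le\max\{y-2^j,0\}$.
Summing these bounds shows that $V_n$ lies between two absolute positive multiples of $\|y^{(n)}\|_{1+\lambda}^{1+\lambda}$.
In particular, $V_0\le CK^\lambda\le C$, and hence $R_n^{1+\lambda}\le C(1+c/N_*)^{-n}$.
This proves (a).

Part (c) follows from Theorem~\ref{Thm:lower} and $N(\delta)\ge1$.
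\end{proof}

In the two-point flux scheme, $\|g\|_1\le1$ implies $\|g\|_\infty\le h^{-d}$.
Corollary~\ref{Cor:count} with $\rho=h$ therefore identifies the worst case over all such sources.
The worst-case value of $N(1/2)$ stays bounded under mesh refinement if and only if $\epsilon\Lambda$ does.
For fixed $\epsilon$, this means $r<\rc$.

\subsection{Highest mesh-independent order}
One might hope to obtain higher uniform orders from a better penalty.
The next theorem excludes this.
Its proof opens the well in $M$ equal stages and shows that some stage must leave a large residual.

\begin{theorem}\label{Thm:barrier}
Let $\gamma$ be any penalty law and let $M$ be a positive integer.
There exist $g$ and $p^{(0)}$ satisfying~\eqref{data}, with $y^{(0)}=G_\rho/M$ and thus $R_0=1/M$, for which the following hold.
\begin{enumerate}[(a)]
\item If $\gamma$ is the power law~\eqref{power}, then $R_1\ge\min\{R_0/2,\ c\,\epsilon\Lambda R_0^{r-1}\}$.
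\item If $\nu>1$ and $\rho^d\le c_2M^{-\nu}$, then $R_1\ge\min\{R_0/2,\ c\,\gamma(1)R_0^\nu\}$.
\end{enumerate}
The constants in (b) do not depend on $\gamma$.
\end{theorem}
\begin{proof}
Put $\theta=1/M$ and $p_0=0$.
For $i=1,\dots,M$, perform one step of Algorithm~\ref{Alg:ALM} with the initial pressure $p_{i-1}$ and the source $g_i=\A p_{i-1}+\theta G_\rho$.
Denote the new pressure by $p_i$, the increment by $w_i=p_i-p_{i-1}$, and the new residual by $z_i=\gamma(w_i)$.
The initial residual of each step is $\theta G_\rho$, so $\|z_i\|_1\le\theta$ by Lemma~\ref{Lem:monotone}.
Since
\[
\A p_i=i\theta G_\rho-(z_1+\dots+z_i),
\]
we have $\|g_i\|_1\le2$ and $\|\A p_M\|_1\le2$.

We select a step for which $\|z_i\|_1$ equals $Z:=\max_i\|z_i\|_1$.
There is nothing to prove if $Z\ge\theta/2$.
Otherwise, $(\A p_M,\eta_\ell)\ge1-MZ\ge1/2$ for every $\ell$, and Lemma~\ref{Lem:profile} applies to $p_M$ with $Q=1/2$.
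For the power law,~\eqref{profile_norm} and the triangle inequality give
\[
c\,\epsilon\Lambda\le\epsilon\|w_1+\dots+w_M\|_{r-1}^{r-1}\le M^{r-1}Z,
\]
which is (a).

For (b), define $\ell$ by $\ell^d=c_2\theta^\nu$.
If $c_2$ is small enough, then $\ell\le1/8$ and $c_12^{-s}\ell^{-d/\nu}\ge2M$.
Also $\ell\ge\rho$ by assumption.
By~\eqref{profile} and the convexity of $t\mapsto(|t|-1)_+$, we have
\begin{equation}\label{Jensen}
c\,\theta^\nu\le\mu_{p_M}(2M)\le\int_\Omega\left(\frac{|p_M|}M-1\right)_+dx\le\max_i\int_1^\infty\mu_{w_i}(t)\,dt.
\end{equation}
We bound the integrand in two ways.
Chebyshev's inequality gives $\mu_{w_i}(t)\le Z/\gamma(1)$ for $t\ge1$.
Lemma~\ref{Lem:dissipation} with $\phi=T_t$ gives $c\,t^2\mu_{w_i}(t)^{1/\nu}\le2\theta t$, that is, $\mu_{w_i}(t)\le C(\theta/t)^\nu$.
Since $\nu>1$, we deduce from~\eqref{Jensen} that
\[
c\,\theta^\nu\le\int_0^\infty\min\left\{\frac Z{\gamma(1)},\,C\left(\frac\theta t\right)^\nu\right\}dt\le C\theta\left(\frac Z{\gamma(1)}\right)^{1-1/\nu}.
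\]
Hence $Z\ge c\,\gamma(1)\theta^\nu$.
\end{proof}

Say that a fixed penalty law has \emph{uniform order} $q$ if $R_1\le BR_0^q$ for all data satisfying~\eqref{data}, with $B$ independent of the data and the mesh.
Suppose that $\nu>1$.
Letting $M\to\infty$ in Theorem~\ref{Thm:barrier}(b), with $\rho$ and $h$ small enough, shows that no penalty law has uniform order greater than $\nu$.
The spliced law with $r>\rc$ has uniform order $\nu$ by Corollary~\ref{Cor:rates}(d).
As $\gamma(1)=\epsilon$ for this law, the factor $\epsilon$ in that estimate is also sharp.

For power laws, Theorem~\ref{Thm:barrier}(a) gives more.
If $2\le r<\rc$, the uniform order $r-1$ in Corollary~\ref{Cor:rates}(a) cannot be raised.
If $r\ge\rc$, then $\Lambda\to\infty$ as $\rho\to0$, so there is no uniform order greater than $1$.

\section{Raviart--Thomas discretization}\label{Sec:RT}
In this section, we turn to the discretization used in~\cite{LP}.
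Let $X_h\times M_h$ be the lowest-order Raviart--Thomas pair~\cite{BBF} on the uniform mesh of width $h=2^{-J}\le1/16$.
We run~\eqref{ALM} over $X_h$, with $F$ integrated exactly and $g$ replaced by its $L^2$-projection $g_h$ onto $M_h$.
We start from $p_h^{(0)}=0$, $u_h^{(0)}=0$, and $y_h^{(0)}=g_h$.
The iterates satisfy
\begin{equation}\label{RT_optimality}
(b(u_h^{(n)}),v)=(p_h^{(n)},\dv v),\qquad v\in X_h,\ n\ge0.
\end{equation}
Let $N_h(\delta)$ be the first $n$ with $\|y_h^{(n)}\|_1\le\delta$.
The truncation arguments above do not apply directly to~\eqref{RT_optimality}, but their conclusions transfer to fine meshes.

\begin{theorem}\label{Thm:limit}
Fix $r\ge2$, $\epsilon$, $\rho$, $\delta$, and $g$ as in Corollary~\ref{Cor:count} for the continuous problem.
Then the bounds of that corollary hold for $N_h(\delta)$ for all sufficiently small $h$, with constants depending only on $d$, $s$, $\beta$, and $r$.
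In particular, if $r\ge\rc$, then for every fixed $\epsilon>0$,
\[
\lim_{h\to0}\ \sup_{\|g\|_1\le1}N_h(1/2)=\infty .
\]
\end{theorem}
\begin{proof}
We show by induction on $n$ that $p_h^{(n)}\to p^{(n)}$ in $L^r$ and $y_h^{(n)}\to y^{(n)}$ in $L^{r^*}$ as $h\to0$.
This is clear for $n=0$.
Let
\[
X=\{v\in L^s(\Omega)^d:\dv v\in L^{r^*}(\Omega)\}.
\]
Fields that are smooth on $\overline\Omega$ are dense in $X$, by dilation and mollification.
Interpolating them shows that every element of $X$ is a limit of elements of $X_h$ as $h\to0$.

By~\eqref{optimality} and density, $(b(u^{(n)}),v)=(p^{(n)},\dv v)$ for all $v\in X$.
Thus $u^{(n)}$ minimizes the functional $\mathcal J$ in~\eqref{ALM} over $X$.
The field $u_h^{(n)}$ minimizes over $X_h$ the functional $\mathcal J_h$ obtained by replacing $p^{(n-1)}$ and $g$ with $p_h^{(n-1)}$ and $g_h$.
By the induction hypothesis, the functionals $\mathcal J_h$ are coercive on $X$ uniformly in $h$, and they converge to $\mathcal J$ uniformly on bounded sets.
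Hence $\{u_h^{(n)}\}$ is a bounded minimizing sequence for $\mathcal J$.
Since $\|\cdot\|_{r^*}^{r^*}$ is uniformly convex on bounded sets, $\dv u_h^{(n)}\to\dv u^{(n)}$ in $L^{r^*}$.
The pressure increment in~\eqref{ALM} depends continuously on the residual as a map from $L^{r^*}$ to $L^r$, which closes the induction.

It follows that $\|y_h^{(n)}\|_1\to R_n$ for each $n$.
For the upper bounds, we apply Corollary~\ref{Cor:count} with $\delta/2$.
For the lower bound, we use that $R_n\ge3/4$ for $0\le n\le cN_*$, by Theorem~\ref{Thm:lower}.
The last assertion holds because $N_*\to\infty$ as $\rho\to0$ when $r\ge\rc$.
\end{proof}

Above the critical order, an energy argument gives explicit bounds on every mesh.

\begin{theorem}\label{Thm:RT}
Let $r>\rc$, and let $N_*$ be given by~\eqref{Nstar} with $\rho=h$.
\begin{enumerate}[(a)]
\item If $g=G_h$ is the one-cell well, then
\[
\|y_h^{(n)}\|_1\ge1-C\left(\frac n{N_*}\right)^{1/s},\qquad n\ge0,
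\]
and hence $N_h(1/2)\ge c(1+N_*)$.
\item If $r\ge s\nu$ and $\|g\|_1\le1$, then
\[
N_h(\delta)\le C\left(1+N_*+\log\log\frac1{\delta h}\right),\qquad0<\delta\le1/2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We drop the subscript $h$ from the iterates and write
\[
\tau=\epsilon^{-\frac1{r-1}},\qquad Y_n=\|y^{(n)}\|_{r^*}^{r^*},\qquad \xi_n=b(u^{(n)})-b(u^{(n-1)}).
\]
Then $N_*=\tau^{-1}h^{d/(r-1)-d/\nu}$, $\|w^{(n)}\|_r=\tau Y_n^{1/r}$, and $Y_0\le h^{-d/(r-1)}$.
By~\eqref{RT_optimality} and the convexity of $|\cdot|^{r^*}$,
\begin{equation}\label{RT_descent}
0\le(\xi_n,u^{(n)}-u^{(n-1)})=(w^{(n)},y^{(n-1)}-y^{(n)})\le\frac\tau{r^*}(Y_{n-1}-Y_n).
\end{equation}
In particular, $Y_n$ is nonincreasing.
Testing~\eqref{RT_optimality} with $u^{(n)}$, we find
\[
\beta\|u^{(n)}\|_s^s\le\|p^{(n)}\|_r\,\|g_h-y^{(n)}\|_{r^*}\le2n\tau Y_0 .
\]
If $T$ is the well cell, an inverse inequality now gives
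\[
\left|\int_T\dv u^{(n)}\,dx\right|^s\le Ch^{s(d-1)-d}\|u^{(n)}\|_s^s\le Cn\tau h^{d/\nu-d/(r-1)}=\frac{Cn}{N_*}.
\]
Since $\int_TG_h\,dx=1$, this proves (a).

For (b), let $q=(s\nu)^*$, so that $1/q=1/s+1/d$ and $1<r^*\le q<d$.
Given $z\in M_h$, let $v_z\in X_h$ be the Raviart--Thomas interpolant of the gradient of the Newtonian potential of $z$, with the sign chosen so that $\dv v_z=z$.
The Calder\'on--Zygmund inequality bounds this gradient in $W^{1,q}(\Omega)$ by $C\|z\|_q$.
By scaling and the Sobolev embedding, the interpolation is bounded from $W^{1,q}$ to $L^s$ uniformly in $h$.
With an inverse inequality, we obtain
\begin{equation}\label{right_inverse}
\|v_z\|_s\le C\|z\|_q\le Ch^{d/r-d/(s\nu)}\|z\|_{r^*}.
\end{equation}

We first bound the velocities.
By~\cite[Theorem~4.1]{LP}, the pressures are the proximal point iterates for the dual energy, which is therefore nonincreasing.
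In view of~\eqref{RT_optimality}, its value at $p^{(n)}$ is $(b(u^{(n)}),u^{(n)})-F(u^{(n)})-(g_h,p^{(n)})$, and its initial value is $0$.
Since $F(v)\le\frac12(b(v),v)$, it follows that
\[
\frac\beta2\|u^{(n)}\|_s^s\le(g_h,p^{(n)})=(b(u^{(n)}),v_{g_h})\le C(1+\|u^{(n)}\|_s^{s-1})\|g_h\|_q .
\]
As $\|g_h\|_q\le h^{-d/(s\nu)}$, we conclude that $\|u^{(n)}\|_s\le Ch^{-d/(s\nu)}$.
Then~\eqref{cocoercive} and H\"older's inequality yield
\begin{equation}\label{RT_Holder}
\|\xi_n\|_{s^*}^2\le Ch^{-d(s-2)/(s\nu)}(\xi_n,u^{(n)}-u^{(n-1)}).
\end{equation}

Next, $(w^{(n)},z)=(\xi_n,v_z)$ for $z\in M_h$, so~\eqref{right_inverse} gives $\|w^{(n)}\|_r\le Ch^{d/r-d/(s\nu)}\|\xi_n\|_{s^*}$.
Together with~\eqref{RT_descent} and~\eqref{RT_Holder}, this shows that
\[
\tau Y_n^{2/r}\le Ch^{2d/r-d/\nu}(Y_{n-1}-Y_n).
\]
In terms of $Z_n=h^{d/(r-1)}Y_n\le1$, we have $Z_n^{2/r}\le CN_*(Z_{n-1}-Z_n)$.
Summing over $n$ consecutive steps gives $Z_{l+n}\le C(N_*Z_l/n)^{r/2}$, and Lemma~\ref{Lem:restart} applies because $r>2$.
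Finally, $Z_n\le\delta^{r^*}h^{d/(r-1)}$ implies $\|y^{(n)}\|_1\le\delta$, which proves (b).
\end{proof}

\section{Conclusion}\label{Sec:Conclusion}
We have shown that, once wells are admitted, the superlinear estimates of~\cite{LP} have mesh-independent counterparts in $L^1$ only below a critical order.
For planar Darcy--Forchheimer flow with the two-point flux scheme, this order is $r=3$, and quadratic convergence is the best that any fixed pointwise penalty delivers uniformly.
These findings do not conflict with~\cite{LP}, whose theorems concern a fixed discretization and whose test problem has no well.
At $r=3$, the count grows only like $(\epsilon\log(1/h))^{1/2}$, so the loss is mild.
For $r>3$, it is algebraic in $1/h$, and it can be removed by taking $\epsilon=O(h^{r-3})$ or by using the spliced law~\eqref{spliced}.

Two questions remain.
The first concerns Raviart--Thomas elements with sources concentrated at the mesh scale.
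There we have not proved matching upper bounds for $r<s\nu$, nor the logarithmic lower bound for a one-cell well at $r=\rc$.
A substitute for~\eqref{Kato} appears to be needed.
The second concerns total cost.
Our bounds count exactly solved subproblems, and it would be useful to know how the multilevel inner solvers of~\cite{LP} perform with the spliced penalty in the presence of wells.

\end{document}
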